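# Separating 2-Circulant Inequalities for the Max-Cut Problem: Polynomial on the Metric Polytope, NP-Hard in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1992, Poljak and Turzik conjectured that the separation problem for the *2-circulant* inequalities of the cut polytope is $\mathcal{NP}$-hard. We settle the conjecture, and the answer depends on which points are to be separated. If the point satisfies the triangle inequalities, a most violated 2-circulant inequality can be found in $O(n^5)$ time, and so can a most violated *generalised* 2-circulant inequality. For arbitrary points of the unit cube, 2-circulant separation is strongly $\mathcal{NP}$-complete. For circulant inequalities with unrestricted step length, separation is strongly $\mathcal{NP}$-complete even when the triangle inequalities hold. We also show that three known families of inequalities give the same relaxation when added to the triangle inequalities, and we compare $\{0,\frac12\}$-cuts with simple disjunctive cuts.

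**Keywords:** max-cut problem, polyhedral combinatorics, separation, computational complexity

## 1. Introduction

Given an undirected graph with rational edge weights, the *max-cut problem* asks for a set of nodes that maximises the total weight of the edges leaving it. Upper bounds are often computed by starting from the *triangle inequalities* and adding other valid inequalities for the *cut polytope* as cutting planes (see [2, 4]). To use a family of inequalities in this way, one must solve its *separation problem*: find a member that is violated by a given point, or show that there is none.

Poljak & Turzik [15] discovered the following family of facets. Arrange $p\ge5$ distinct nodes in cyclic order, where $p\equiv1 \bmod 4$, and join each node to the next two. Then no cut contains more than $3(p-1)/2$ of the $2p$ edges. This is a *2-circulant* (2C) inequality. Kaparis, Letchford & Mourtos [12] found a larger family of facets, the *generalised 2-circulant* (G2C) inequalities.

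Poljak and Turzik conjectured that 2C separation is $\mathcal{NP}$-hard. Four polynomial-time algorithms have since been proposed [11–14], but each avoids the question by working with a larger family. The inequality returned need not be a 2C or G2C inequality, and it is not guaranteed to define a facet. The conjecture is reported as open in [12].

The conjecture can be read in two ways, according to whether the given point is assumed to satisfy the triangle inequalities. In a cutting-plane algorithm this assumption is harmless, because those inequalities can be checked first. We settle both readings.

- For points that satisfy the triangle inequalities, the conjecture is false unless $\mathcal P=\mathcal{NP}$. A most violated 2C inequality can be found in $O(n^5)$ time, and the same holds for the G2C inequalities (Theorem 2). The exponent is optimal under the weighted clique hypothesis (Proposition 2).
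- For arbitrary points of the unit cube, the conjecture is true (Theorem 3).

We also show that separation for the whole class of circulant inequalities in [15], where the step length is unrestricted, is strongly $\mathcal{NP}$-complete even for points that satisfy the triangle inequalities (Theorem 4).

The positive result comes from a structural theorem. Given the triangle inequalities, allowing a 2C or G2C inequality to use a node more than once yields nothing new (Theorem 1). A related observation explains why two of the algorithms tested in [12] gave identical bounds on every instance. Finally, we address the two questions on $\{0,\frac12\}$-cuts with which [12] ends.

Section 2 reviews the literature. Section 3 proves the structural theorem, Section 4 deals with separation, and Section 5 with $\{0,\frac12\}$-cuts.

We write $K_n=(V_n,E_n)$ for the complete graph on $n\ge5$ nodes, and we identify cuts with their incidence vectors. For $x\in\mathbb R^{E_n}$ and $F\subseteq E_n$, we let $x(F)=\sum_{e\in F}x_e$. We set $x_{ii}=0$ and
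$$y_{ij}=y(i,j)=1-2x_{ij}\qquad(i,j\in V_n).$$
Running times count arithmetic operations.

## 2. Literature Review

We recall only what is needed later. The standard reference on the cut polytope is [4].

### 2.1. The cut polytope

The cut polytope $\mathrm{CUT}_n$ is the convex hull of the cuts of $K_n$. The triangle inequalities can be written as
$$1+\sigma y_{ij}+\tau y_{jk}+\sigma\tau y_{ik}\ge0\qquad(\sigma,\tau\in\{\pm1\}).\tag{1}$$
They define the *metric polytope* $\mathrm{MET}_n$, which equals $\mathrm{CUT}_n$ for $n\le4$ [2]. Since $|y_{ij}|\le1$ on $\mathrm{MET}_n$, inequality (1) also holds there when some of $i,j,k$ coincide. By induction, for any nodes $w_0,\dots,w_m$ and signs $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$, every point of $\mathrm{MET}_n$ satisfies
$$\sum_{t=1}^m\bigl(1-\varepsilon_t\,y(w_{t-1},w_t)\bigr)\ \ge\ 1-\varepsilon_1\cdots\varepsilon_m\,y(w_0,w_m).\tag{2}$$

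Let $k,r\ge2$ be even and let $p=kr+1$. The circulant $C(k,r)$ has node set $\mathbb Z_p$, *short* edges $\{i,i+1\}$ and *long* edges $\{i,i+r\}$. Poljak & Turzik [15] showed that the *circulant inequality*
$$x(F)\le2p-k-r$$
is valid whenever $F\subseteq E_n$ is a copy of $C(k,r)$. The 2C inequalities are the case $r=2$.

The G2C inequalities [12] are defined by distinct nodes $v_0,\dots,v_{p-1}$, with $p\ge5$ odd, and signs $s_0,\dots,s_{p-1}\in\{\pm1\}$. Indices are read modulo $p$. Let $P$ count the indices $i$ with $s_i=s_{i+1}=1$, and let $M$ count those with $s_i=s_{i+1}=-1$. If $3P+M\equiv3\bmod4$, then
$$\sum_i s_i\,x(v_i,v_{i+1})+\sum_i s_is_{i+1}\,x(v_i,v_{i+2})\le(3P+M-3)/2\tag{3}$$
defines a facet of $\mathrm{CUT}_n$.

### 2.2. Switching and collapsing

Two operations preserve validity (see [4]). *Switching* replaces $x_e$ by $1-x_e$ for all edges $e$ of some cut. *Collapsing* identifies nodes, so that an inequality on a larger complete graph becomes one on $K_n$.

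Following [12], switchings of 2C inequalities are called S2C inequalities. They are exactly the G2C inequalities with $p\equiv1\bmod4$ [12, Proposition 2]. If the nodes of a 2C, S2C or G2C inequality are allowed to coincide, we obtain the *extended* families E2C, ES2C and EG2C.

### 2.3. Separation

A *simple disjunctive cut* (SDC) is an inequality that, for some edge $e$, is valid on both of the faces $x_e=0$ and $x_e=1$ of $\mathrm{MET}_n$. Letchford [13] showed that the S2C inequalities are SDCs, and that SDCs can be separated by linear programming. Letchford & Sørensen [14] used the odd cycle method of Caprara & Fischetti [3] to separate, in $O(n^5)$ time, a family of $\{0,\frac12\}$-cuts that contains the S2C inequalities. Shortest-path algorithms with the same running time are given in [11] for the ES2C inequalities and in [12] for the EG2C inequalities.

The closest exact result is that of Gerards [8] for the odd bicycle wheel inequalities. There, repeated nodes cause no trouble, because an odd closed walk contains an odd circuit. In [11, 12], however, the nodes of the auxiliary graph are *pairs* of original nodes. A shortest path can therefore use an original node many times, which is why those algorithms work with the extended families.

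## 3. Removing Repeated Nodes

In Subsection 3.1 we rewrite the inequalities in a convenient form. We prove the structural theorem in Subsection 3.2 and give its polyhedral consequences in Subsection 3.3.

### 3.1. Signed walks

**Definition 1.** *A "signed walk" is a cyclic sequence $W=(v_0,s_0,\dots,v_{p-1},s_{p-1})$ of nodes $v_i\in V_n$, not necessarily distinct, and signs $s_i\in\{\pm1\}$, such that*
$$s_0+\dots+s_{p-1}\equiv1\bmod4.$$
*It is "proper" if $p\ge5$ and its nodes are distinct. It is "positive" if all signs are $+1$. Its weight at $x$ is $\omega(W)=\sum_{i=0}^{p-1}(\alpha_i+\beta_i)$, where*
$$\alpha_i=s_i\,y(v_i,v_{i+1}),\qquad\beta_i=1+s_{i-1}s_i\,y(v_{i-1},v_{i+1}).$$

The condition on the signs forces $p$ to be odd.

**Lemma 1.** *The G2C inequalities are the inequalities $\omega(W)\ge3$ with $W$ proper, and the slack of (3) is $(\omega(W)-3)/2$. The 2C inequalities are those for which $W$ is also positive.*

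*Proof.* We have $\sum_is_i=P-M\equiv-(3P+M)\bmod4$, so the two conditions on the signs agree. Also $\sum_is_is_{i+1}=2P+2M-p$. Substituting $x=(1-y)/2$, the left-hand side of (3) becomes
$$\tfrac12(3P+M-p)-\tfrac12(\omega(W)-p).$$
This gives the stated slack. If $W$ is positive, then $P=p\equiv1\bmod4$ and $M=0$, so (3) is a 2C inequality. □

The same calculation applies to the extended families, with nodes allowed to repeat.

### 3.2. The shortening theorem

We use two consequences of the triangle inequalities. Let $x\in\mathrm{MET}_n$. First, (1) gives
$$\alpha_{i-1}+\alpha_i+\beta_i\ge0.\tag{4}$$
Second, $\beta_i=1-\varepsilon_i\,y(v_{i-1},v_{i+1})$, where $\varepsilon_i=-s_{i-1}s_i=(-1)^{(s_{i-1}+s_i)/2}$. So, for integers $h\le j$ of equal parity, (2) gives
$$\beta_h+\beta_{h+2}+\dots+\beta_j\ \ge\ 1-(-1)^{(s_{h-1}+s_h+\dots+s_j)/2}\,y(v_{h-1},v_{j+1}).\tag{5}$$

A repeated node divides a signed walk into two parts, exactly one of which has even length. The next lemma shows that either this part can be deleted, or the inequality is already satisfied.

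**Lemma 2.** *Let $x\in\mathrm{MET}_n$, and let $W$ be a signed walk with $v_0=v_m$, where $m$ is even and $0<m<p$. Let $S=s_0+\dots+s_{m-1}$.*

*(a) If $S\equiv0\bmod4$, then $W'=(v_m,s_m,\dots,v_{p-1},s_{p-1})$ is a signed walk and $\omega(W')\le\omega(W)$.*

*(b) If $S\equiv2\bmod4$, then $\omega(W)\ge3$.*

*Proof.* (a) The signs of $W'$ sum to $1$ modulo $4$. Since $v_0=v_m$, we have
$$\omega(W')=\sum_{i=m}^{p-1}\alpha_i+\sum_{i=m+1}^{p-1}\beta_i+\beta',\qquad\text{where }\ \beta'=1+s_{-1}s_m\,y(v_{-1},v_{m+1}).$$
This includes the case $m=p-1$. Apply (5) with $h=0$ and $j=m$. The sign in (5) is $(-1)^{(s_{-1}+S+s_m)/2}=-s_{-1}s_m$, so
$$\beta_0+\beta_2+\dots+\beta_m\ge\beta'.$$
Summing (4) over $i=1,3,\dots,m-1$ gives
$$(\alpha_0+\dots+\alpha_{m-1})+(\beta_1+\beta_3+\dots+\beta_{m-1})\ge0.$$
The sum of these two inequalities is $\omega(W)-\omega(W')\ge0$.

(b) Summing (4) over $i=2,4,\dots,p-1$ gives
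$$(\alpha_1+\dots+\alpha_{p-1})+(\beta_2+\beta_4+\dots+\beta_{p-1})\ge0.\tag{6}$$
Apply (5) with $h=1$ and $j=m-1$. The sign is $(-1)^{S/2}=-1$, so
$$\beta_1+\beta_3+\dots+\beta_{m-1}\ge1+y(v_0,v_m)=2.\tag{7}$$
Finally, apply (5) with $h=m+1$ and $j=p$. We have $s_m+\dots+s_p\equiv1-S+s_0\equiv s_0-1\bmod4$, so the sign is $s_0$. Moreover, $y(v_m,v_{p+1})=y(v_0,v_1)$. Hence
$$\alpha_0+(\beta_{m+1}+\beta_{m+3}+\dots+\beta_p)\ge1.\tag{8}$$
As $\beta_p=\beta_0$, each term of $\omega(W)$ occurs exactly once in (6)–(8). Adding them gives $\omega(W)\ge3$. □

**Theorem 1.** *Let $x\in\mathrm{MET}_n$, and let $W$ be a signed walk of length $p$ with $\omega(W)<3$. Then one can find, in $O(p^2)$ time, a proper signed walk $W^*$ with $\omega(W^*)\le\omega(W)$. If $W$ is positive, then so is $W^*$.*

*Proof.* Suppose that a node is repeated. Since $p$ is odd, we can rotate the indices so that $v_0=v_m$ with $m$ even and $0<m<p$. The sum $S$ in Lemma 2 is even, and case (b) is excluded because $\omega(W)<3$. So we may replace $W$ by the shorter walk $W'$, which is positive if $W$ is. Each step takes $O(p)$ time. After fewer than $p$ steps we have a signed walk $W^*$ with distinct nodes and weight at most $\omega(W)$.

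It remains to exclude lengths $1$ and $3$. A signed walk of length $1$ has $\alpha_0=1$ and $\beta_0=2$. In a signed walk of length $3$, the signs sum to $1$ or $-3$, so their product is $-1$, and therefore $\beta_i=1-\alpha_{i+1}$ for each $i$. In both cases the weight is exactly $3$. Thus $W^*$ is proper. □

### 3.3. Consequences for the known families

It is remarked in [12], without proof, that the ES2C inequalities form a strict subset of the EG2C inequalities. In fact the two families are equal.

**Proposition 1.** *Every EG2C inequality is an ES2C inequality.*

*Proof.* Let the inequality be $\omega(W)\ge3$. If $p\equiv1\bmod4$, there is nothing to prove. Otherwise, replace the segment $v_0,s_0,v_1$ of $W$ by
$$v_0,\ s_0,\ v_1,\ -s_0,\ v_0,\ s_0,\ v_1.$$
The sum of the signs is unchanged. The two new $\alpha$ terms cancel, and the two new $\beta$ terms are $1-y(v_0,v_0)=0$ and $1-y(v_1,v_1)=0$. So the new walk gives the same inequality, and its length is $p+2\equiv1\bmod4$. □

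In the experiments of [12], the ES2C and EG2C inequalities gave the same bound on all 60 instances. Proposition 1 shows that they do so on every instance. It also answers the first closing question of [12], which asks whether the EG2C inequalities are $\{0,\frac12\}$-cuts: according to [12, Figure 4], the ES2C inequalities are.

**Corollary 1.** *When added to the triangle inequalities, the 2C and E2C inequalities define the same polytope. So do the G2C, ES2C and EG2C inequalities. Any facet of $\mathrm{CUT}_n$ defined by an EG2C inequality is defined by a triangle or G2C inequality.*

*Proof.* The first two statements follow from Theorem 1 and Proposition 1. By Farkas' lemma, the slack of an EG2C inequality is then a non-negative combination of slacks of triangle and G2C inequalities, plus a non-negative constant. If it defines a facet, each slack with a positive multiplier vanishes on that facet. □

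## 4. The Complexity of Separation

### 4.1. Points that satisfy the triangle inequalities

**Theorem 2.** *Given $x^*\in\mathrm{MET}_n$, one can find a most violated 2C inequality, or show that none is violated, in $O(n^5)$ time. The same holds for the G2C inequalities.*

*Proof.* We first compute a signed walk of small weight, using a version of the auxiliary graph in [11, 12]. Construct a digraph with a node $(i,j,s,c)$ for each ordered pair of distinct nodes $i,j\in V_n$, each sign $s$ and each $c\in\mathbb Z_4$. For each $k\ne j$ and each sign $t$, add an arc from $(i,j,s,c)$ to $(j,k,t,c+t)$ with length
$$1+\tfrac12(sy^*_{ij}+ty^*_{jk})+st\,y^*_{ik}=\tfrac12\bigl(1+sy^*_{ij}+ty^*_{jk}+st\,y^*_{ik}\bigr)+\tfrac12\bigl(1+st\,y^*_{ik}\bigr).\tag{9}$$
By (1), all lengths are non-negative.

The directed walks from $(i,j,s,0)$ to $(i,j,s,1)$ correspond to the signed walks that begin with $i,s,j$ and in which consecutive nodes differ. The length of the directed walk is the weight of the signed walk. There are $O(n^2)$ nodes and $O(n^3)$ arcs, so each shortest-path computation takes $O(n^3)$ time [5]. Minimising over $(i,j,s)$ gives, in $O(n^5)$ time, a signed walk $W$ with $O(n^2)$ nodes whose weight is at most that of any proper signed walk.

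If $\omega(W)\ge3$, no G2C inequality is violated. Otherwise, Theorem 1 turns $W$ into a proper signed walk $W^*$ with $\omega(W^*)\le\omega(W)$, in $O(n^4)$ time. By Lemma 1, $W^*$ gives a most violated G2C inequality.

For the 2C inequalities, keep only the nodes of the digraph with $s=1$. Then $W$ and $W^*$ are positive. □

Every inequality returned by this algorithm defines a facet. By the equivalence of separation and optimisation [10], one can also optimise in polynomial time over the polytope defined by the triangle and 2C inequalities alone.

The running time is high, but it is unlikely that the exponent can be reduced. The *weighted clique hypothesis* (see, e.g., [1]) implies that, for every $\epsilon>0$, there is no $O(n^{5-\epsilon})$ algorithm that decides whether a complete graph with polynomially bounded integer edge weights has a 5-clique of positive weight.

**Proposition 2.** *Under the weighted clique hypothesis, neither the 2C nor the G2C inequalities can be separated over $\mathrm{MET}_n$ in $O(n^{5-\epsilon})$ time, for any $\epsilon>0$.*

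*Proof.* Given weights with $|w_e|\le L$, define $x^*$ by $y^*_e=-1/5-w_e/(50L)$. Then $-0.22\le y^*_e\le-0.18$, so (1) holds. A proper signed walk with $p\ge7$ has weight at least $p-0.44p>3$. One with $p=5$ that is not positive has at least two negative signs, so its weight is at least $5-8(0.22)+2(0.18)>3$. A positive one with $p=5$ uses the ten edges $F$ of a 5-clique, and has weight $3-w(F)/(50L)$. So a violated inequality exists if and only if some 5-clique has positive weight. □

### 4.2. Arbitrary points

We now show that the assumption in Theorem 2 cannot be dropped. Let
$$\Delta(i,j,k)=3-x_{ij}-x_{jk}-2x_{ik}.$$
This is (9) with $s=t=1$. It is therefore non-negative on $\mathrm{CUT}_n$, and a 2C inequality reads $\sum_i\Delta(v_i,v_{i+1},v_{i+2})\ge3$.

**Theorem 3.** *It is $\mathcal{NP}$-complete to decide whether a given point $x^*\in\{0,\frac14,\frac12,1\}^{E_n}$ violates a 2C inequality.*

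*Proof.* Membership in $\mathcal{NP}$ is clear. We reduce from the Hamiltonian circuit problem in bipartite graphs [7], and may assume that the number of nodes is even and at least four. Duplicate one node, and attach pendant nodes $u$ and $w$ to its two copies. The resulting bipartite graph $G$ has a Hamiltonian $u$–$w$ path if and only if the original graph has a Hamiltonian circuit. Its node set $A$ has size $K+1$, with $K$ even. The nodes $u$ and $w$ lie on the same side and have different neighbours.

Add a path $b_1,\dots,b_K$ on a new node set $B$, and let $V_n=A\cup B$. Define $x'$ as follows:

- $x'_e=1$ if $e$ is an edge of $G$ or of the path;
- $x'_e=\frac12$ if $e$ joins $A$ to $B$, unless $e$ is $\{u,b_i\}$ or $\{w,b_i\}$ with $1<i<K$;
- $x'_e=0$ otherwise.

Let $x^*$ agree with $x'$, except that $x^*_{uw}=\frac14$.

Suppose that $u=a_0,a_1,\dots,a_K=w$ is a Hamiltonian path. Consider the 2-circulant with cyclic order
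$$a_0,\ b_1,\ a_1,\ b_2,\ \dots,\ b_K,\ a_K.$$
It has $p=2K+1\equiv1\bmod4$ nodes. Its short edges have total value $K+\frac14$ and its long edges have total value $2K$. Since $3(p-1)/2=3K$, its inequality is violated.

Conversely, suppose that $x^*(F)>3(p-1)/2$ for a 2-circulant $F$ with $p\equiv1\bmod4$. The bipartitions of $G$ and of the path can be combined into a cut of $K_n$ in two ways. Let $z$ be the average of these two cuts. Then $z_e=\frac12$ whenever $e$ joins $A$ to $B$, and $x'\le z$. Hence
$$x'(F)\le z(F)\le3(p-1)/2.$$
It follows that $\{u,w\}\in F$. As $x'(F)$ is a multiple of $\frac12$, equality holds throughout. So $x'$ and $z$ agree on $F$, and both cuts induce maximum cuts of $F$.

A maximum cut of $F$ contains at least two of the four edges at each node. Thus the edges of $F$ at $u$ have total $x'$-value at least $2$. But all edges of $K_n$ at $u$ together have $x'$-value exactly $2$. So the neighbours of $u$ in $F$ are $w$, $b_1$, $b_K$ and its neighbour in $G$. The same argument applies to $w$. Hence $u$ and $w$ have exactly two common neighbours in $F$, namely $b_1$ and $b_K$.

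If $p=5$, any two nodes of $F$ have three common neighbours. If $p\ge9$, the ends of a long edge have only one. So $\{u,w\}$ is a short edge, and we can number the nodes of $F$ cyclically so that
$$v_1=w,\qquad v_p=u,\qquad\{v_2,v_{p-1}\}=\{b_1,b_K\}.$$

Evaluate $\Delta$ at $z$. The $p$ terms are non-negative and sum to $3$, while $\Delta(v_{p-1},u,w)=\Delta(u,w,v_2)=\frac32$. Therefore
$$\Delta(v_i,v_{i+1},v_{i+2})=0\qquad(i=1,\dots,p-2).$$
Suppose that one of $v_i,v_{i+1}$ lies in $A$ and the other in $B$, as is the case for $i=1$. If $v_{i+2}$ were in the same set as $v_{i+1}$, the term would be at least $3-\frac12-1-1>0$. So $v_{i+2}$ is in the same set as $v_i$, and the term equals $2-2x'(v_i,v_{i+2})$. Thus $\{v_i,v_{i+2}\}$ is an edge of $G$ or of the path.

By induction, $v_2,v_4,\dots,v_{p-1}$ runs along the path from one end to the other, so $p=2K+1$. Then $v_1,v_3,\dots,v_p$ is a path of $G$ with $K+1$ nodes, joining $w$ to $u$. □

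### 4.3. General circulants

If the step length $r$ is unrestricted, the triangle inequalities no longer make separation easy. The proof needs an explicit list of *roots* of a circulant inequality, that is, cuts that satisfy it at equality. The following lemma adapts the technique of the facet proofs in [2, 12, 15].

**Lemma 3.** *Let $k,r\ge4$ be even and let $p=kr+1$. One can construct, in time polynomial in $p$, a list $R$ of at most $2p^2$ roots of the inequality for $C(k,r)$ in $K_p$ with the following property. If $a^Tx$ is constant on $R$, then $a$ is a multiple of the incidence vector of $C(k,r)$.*

*Proof.* Choose an odd number of short edges and call them *breaks*. Since $p$ is odd, exactly one cut has these as its uncut short edges. Call the $r$ short edges from $i$ to $i+r$ a *window*. As $r$ is even, the long edge $\{i,i+r\}$ is uncut if and only if its window contains an even number of breaks. The distances between consecutive breaks, which sum to $p$, will be called *gaps*. We use two types of cut.

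*Type I: there are $k-1$ breaks and all gaps are at least $r$.* No window contains two breaks, so $p-(k-1)r=r+1$ long edges are uncut.

*Type II: there are $k+1$ breaks and all gaps are at most $r$.* Every window contains a break. The gaps fall short of $r$ by $r-1$ in total, so no window contains three. Thus $(k+1)r-p=r-1$ long edges are uncut.

Both types leave $k+r$ edges uncut, so both are roots.

Consider a pair $\{i,j\}$ that is not an edge of the circulant, say $j=i+D$ with $2\le D\le kr/2$ and $D\ne r$. Put a break on one of the two short edges at $i$, and another on one of the two at $j$. This can be done in four ways. The two breaks divide the cycle of short edges into arcs whose lengths are within one of $D$ and of $p-D$. We add further breaks, the same in all four cases, as follows.

If $D>r$, let $q=\lceil D/r\rceil-1$. Then $1\le q\le k-2$, $D-1\ge qr$ and $p-D-1\ge(k-1-q)r$. So we can divide the first arc into $q$ gaps and the second into $k-1-q$ gaps, all of which are at least $r$ even when the arc is at its shortest. All four cuts are then of type I.

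If $D<r$, leave the first arc as one gap. The second arc has length $kr-(D-2)$ at its longest. Divide it into $k$ gaps, the second of length $r-(D-2)$ and the others of length $r$. All four cuts are then of type II.

Let $R$ consist of these four cuts for each such pair, and suppose that $a^Tx$ is constant on $R$. The four cuts arise from one of them by moving $i$, $j$, both or neither to the other shore. The alternating sum of their values is $\pm2a_{ij}$, so $a_{ij}=0$. Thus $a$ is supported on the circulant.

For each node $i$, the choices $D=r+1$ and $D=2$ give two cuts of type I, and two of type II, that differ only in the shore of $i$. When the break is $\{i-1,i\}$, the other uncut edge at $i$ is $\{i,i+r\}$ for type I and $\{i-r,i\}$ for type II. Hence
$$a_{i-1,i}+a_{i,i+r}=a_{i,i+1}+a_{i-r,i},\qquad a_{i-1,i}+a_{i-r,i}=a_{i,i+1}+a_{i,i+r}.$$
So $a_{i-1,i}=a_{i,i+1}$ and $a_{i-r,i}=a_{i,i+r}$. As $r$ and $p$ are coprime, $a$ takes one value $\lambda$ on the short edges and one value $\mu$ on the long edges. Comparing the two types gives $(k-1)\lambda+(r+1)\mu=(k+1)\lambda+(r-1)\mu$, so $\lambda=\mu$. □

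**Theorem 4.** *It is strongly $\mathcal{NP}$-complete to decide whether a given $x^*\in\mathrm{MET}_n$ violates a circulant inequality, where $k$ and $r$ range over all positive even integers.*

*Proof.* Membership in $\mathcal{NP}$ is clear. We reduce from the problem of deciding whether a planar graph $H$ of maximum degree three has a stable set of size $\kappa$ [6].

In polynomial time one can embed a subdivision of $H$ in a square grid [16]. For a suitable even $r\ge4$ of polynomial size, the map $(g,h)\mapsto g+hr$ embeds this grid in $C=C(r,r)$. Let $p=r^2+1$.

For a labelling $\ell\in\{0,1\}^p$, charge penalties along the path that represents each edge of $H$. The last edge of the path is charged one unit if both its ends have label $1$. Each other edge is charged one unit if its ends have different labels. Let $\Phi(\ell)$ be the number of nodes of $H$ with label $1$, minus the penalties, minus $\kappa-1$. A path whose two ends have label $1$ incurs a penalty, and any other path can be labelled so that it incurs none. So $\Phi$ takes a positive value if and only if $H$ has a stable set of size $\kappa$. We can write
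$$\Phi(\ell)=\sum_{\{i,j\}\in C}c_{ij}(\ell_i,\ell_j),$$
where the $c_{ij}$ are integer-valued and bounded in absolute value by a number $L$ of polynomial size. Set $c_{ij}=0$ for all other pairs.

Take $R$ from Lemma 3. Let $m$ be its length, let $z$ be its average, and let $\eta=1/(5pm)$. Replace each node $i$ by two *twins* $(i,0)$ and $(i,1)$, so that $n=2p$, and define
$$x^*\bigl((i,0),(i,1)\bigr)=\eta,\qquad x^*\bigl((i,g),(j,h)\bigr)=z_{ij}+\frac{\eta}{2L}\,c_{ij}(g,h)\quad(i\ne j).$$
All numerators and denominators are polynomially bounded.

Extend the cuts in $R$ to $K_n$ by keeping twins together, and let $\tilde z$ be their average. Each coordinate of $x^*$ is within $\eta$ of that of $\tilde z$. A valid inequality with integer data is either tight at all $m$ cuts, or has slack at least $1/m$ at $\tilde z$.

We first check that $x^*\in\mathrm{MET}_n$. By Lemma 3, no triangle inequality of $K_p$ is tight on all of $R$, and no variable is constant on $R$. So the only triangle inequalities that are tight at $\tilde z$ are those of the form $x_{vw}\le x_{v'w}+x_{vv'}$, with $v$ and $v'$ twins. These hold at $x^*$ by construction. The others hold because $3\eta<1/m$.

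Now let $F$ be a circulant whose inequality is violated by $x^*$. Since $|F|\le4p$ and $4p\eta<1/m$, the inequality is tight at all $m$ cuts. Identify each pair of twins. By Lemma 3, there is an integer $\lambda\ge0$ such that $F$ becomes $\lambda$ copies of each edge of $C$, apart from loops. So exactly $4\lambda$ edges of $F$ leave each pair of twins, and $\lambda\le2$ because $F$ is 4-regular.

We cannot have $\lambda=0$, since $F$ is connected and has at least five nodes. If $\lambda=2$, then $F$ uses all $2p$ nodes, whereas its number of nodes is odd. So $\lambda=1$. If $F$ used both twins of a pair, at least six edges would leave that pair. Hence $F$ is the copy of $C$ on the nodes $(i,\ell_i)$, for some labelling $\ell$.

For any labelling $\ell$, the left-hand side of the inequality for this copy exceeds its right-hand side by $\eta\Phi(\ell)/(2L)$. So a violated circulant inequality exists if and only if $H$ has a stable set of size $\kappa$. □

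## 5. $\{0,\frac12\}$-Cuts and Disjunctive Cuts

The second closing question of [12] is whether $\{0,\frac12\}$-cuts can be derived as SDCs. We show that the answer is yes for a class of cuts that arise from the odd cycle method, and no for unrestricted $\{0,\frac12\}$-cuts.

Let $g_t(x)\ge0$, for $t=1,\dots,m$, be valid inequalities for $\mathrm{CUT}_n$ whose left-hand sides are integers on all cuts. If $\sum_tg_t$ is odd on every cut, then
$$g_1(x)+\dots+g_m(x)\ge1\tag{10}$$
is valid. In the coordinates of the Boolean quadric polytope (see [4]), this is a $\{0,\frac12\}$-cut in the sense of [3].

For distinct $i,j,k$, call one quarter of the left-hand side of (1) a *triangle slack*. On cuts, it is the indicator of the event that $y_{ij}=\sigma$ and $y_{jk}=\tau$. More generally, call an affine function of the three variables of a triangle a *link* if it is binary on cuts. A triangle has four cuts, so a link is a constant, an edge variable, a triangle slack, or one minus one of these. The variables of the Boolean quadric polytope and their switchings are links.

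**Definition 2.** *The cut (10) is "cyclic" if there are links $f_1,\dots,f_m$, with $f_{m+1}=f_1$, and integers $c_1,\dots,c_m$ with odd sum, such that for each $t$:*

- *the functions $g_t$, $f_t$ and $f_{t+1}$ together involve at most four nodes;*
- *$g_t\equiv f_t+f_{t+1}+c_t \bmod 2$ on all cuts.*

Consider any system in which the variables are links, and each row involves at most four nodes and has at most two odd coefficients. The odd cycle method of [3], applied to such a system, produces cyclic cuts. The algorithm in [14] is based on that method. We do not reproduce its particular system, and we state our result for the cuts of Definition 2.

**Theorem 5.** *Every cyclic $\{0,\frac12\}$-cut is an SDC.*

*Proof.* We use the fact that $\mathrm{MET}_4=\mathrm{CUT}_4$. Thus an inequality on four nodes that holds for all cuts holds on $\mathrm{MET}_n$. The same is true after fixing an edge between two of these nodes to $0$ or $1$.

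Let $h_t=f_t-\frac12$. On cuts, the parity condition gives $g_t\ge|h_t-(-1)^{c_t}h_{t+1}|$, so this also holds on $\mathrm{MET}_n$. Summing around the cycle gives $\sum_ig_i\ge2|h_t|$ for every $t$. Hence (10) holds at any point of $\mathrm{MET}_n$ where some link equals $0$ or $1$.

This proves the result if some link is a constant, an edge variable or one minus an edge variable. Replacing a link $f$ by $1-f$ preserves the parity of $\sum_tc_t$, so we may assume that all links are triangle slacks. Choose $t$ with $c_t$ odd, and write $f=f_t$ and $f'=f_{t+1}$. Summing along the rest of the cycle gives
$$\sum_{i\ne t}g_i\ge f-f'.\tag{11}$$

Each of $f$ and $f'$ prescribes values for the three edges of its triangle, and the two triangles share an edge. If they prescribe different values for a common edge $e$, then one of $f,f'$ vanishes on each side of the disjunction on $e$, and we are done.

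Otherwise, let $\{i,j,k\}$ be the triangle of $f$, where $\{i,j\}$ is a common edge. Use the disjunction on $\{i,k\}$. On the side that contradicts $f$, we have $f=0$. For cuts on the other side, $f'=1$ implies $f=1$. Since $g_t$ is odd when $f=f'$, these cuts satisfy $g_t\ge1-f+f'$, and so does the corresponding face of $\mathrm{MET}_n$. Adding (11) gives (10). □

For the negative result we use Tseitin's parity contradiction, a standard source of lower bounds for lift-and-project methods (see, e.g., [9]).

**Proposition 3.** *For some $n$, there is a point $x^*$ that satisfies all SDCs but violates a cut (10) in which every $g_t$ is a triangle slack.*

*Proof.* Let $H$ be a complete graph on six vertices, with a distinguished vertex $v^*$. Let $\Pi_v$ consist of the subsets of the edges at $v$ that have even size if $v\ne v^*$, and odd size if $v=v^*$. For $J\subseteq E(H)$, let $J_v$ be the set of edges of $J$ at $v$.

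For a set $U$ of at most five vertices, let $\mu_U$ be the uniform distribution on the sets $J$ with $J_v\in\Pi_v$ for all $v\in U$. If $U'\subseteq U$, then $\mu_U$ and $\mu_{U'}$ induce the same distribution on the edges that meet $U'$. This is because the parity at each vertex of $U\setminus U'$ can be adjusted by its edge to a fixed vertex outside $U$.

Let $V_n$ consist of a node $0$, which always has value $0$, and a node $(v,Q)$ for each vertex $v$ and each non-empty $Q\subseteq\Pi_v$. The node $(v,Q)$ has value $1$ if $J_v\in Q$, and $0$ otherwise. The $\mu_U$ give consistent distributions for the values of any five nodes. Let $x^*_{ij}$ be the probability that $i$ and $j$ have different values.

For any edge $e$, conditioning on whether its ends differ expresses $x^*$ as a convex combination of points with $x_e=0$ and $x_e=1$. These points lie in $\mathrm{MET}_n$, since $e$ and a triangle involve at most five nodes. So $x^*$ satisfies all SDCs.

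Write $u_i=x_{0i}$ and $[ij|k]=(x_{ik}+x_{jk}-x_{ij})/2$. The latter is the triangle slack for the event that $i$ and $j$ agree and $k$ differs from them. Call a function *null* if it is an integer combination of triangle slacks that vanish at $x^*$. We have three kinds of null function.

(i) Let $i=(v,Q)$, $j=(v,Q')$ and $k=(v,Q\cup Q')$, with $Q$ and $Q'$ disjoint. Then
$$u_k-u_i-u_j=[ij|k]-[ij|0]-[0k|i]-[0k|j],$$
and all four events have probability zero.

(ii) Let $i=(v,\Pi_v)$. Then $1-u_i$ is the sum of two triangle slacks, both of which vanish at $x^*$.

(iii) For an edge $e=\{v,w\}$ of $H$, let $Q_{v,e}=\{\pi\in\Pi_v:e\in\pi\}$. The nodes $i=(v,Q_{v,e})$ and $j=(w,Q_{w,e})$ agree with probability one, so $u_i-u_j=[0j|i]-[0i|j]$ is null.

Write $u_{v,\pi}$ for $u_{(v,\{\pi\})}$, and orient the edges of $H$ arbitrarily. By (i)–(iii), the function
$$\sum_{e=(v,w)}\Bigl(\sum_{\pi\in Q_{v,e}}u_{v,\pi}-\sum_{\pi\in Q_{w,e}}u_{w,\pi}\Bigr)+\sum_{\pi\in\Pi_{v^*}}u_{v^*,\pi}-1$$
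is null. Every $u_{v,\pi}$ has an even coefficient, so the function is odd on all cuts. The triangle slacks with odd multipliers in its representation therefore give a cut (10), and the left-hand side of this cut is zero at $x^*$. □

Two separation problems over the metric polytope are left open by our results. The first concerns the circulant inequalities with a fixed step length $r\ge4$, since the proof of Theorem 4 needs $r$ to grow. The second concerns the S2C inequalities on their own. Theorem 1 does not settle this case, because shortening a signed walk can change its length from $1$ to $3$ modulo $4$.

## References

[1] A. Abboud, V. Vassilevska Williams & O. Weimann (2014) Consequences of faster alignment of sequences. In *Proc. ICALP 2014*, pp. 39–51. Berlin: Springer.

[2] F. Barahona & A.R. Mahjoub (1986) On the cut polytope. *Math. Program.*, 36, 157–173.

[3] A. Caprara & M. Fischetti (1996) $\{0,1/2\}$-Chvátal-Gomory cuts. *Math. Program.*, 74, 221–235.

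[4] M.M. Deza & M. Laurent (1997) *Geometry of Cuts and Metrics*. Berlin: Springer.

[5] M.L. Fredman & R.E. Tarjan (1987) Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34, 596–615.

[6] M.R. Garey & D.S. Johnson (1977) The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 32, 826–834.

[7] M.R. Garey & D.S. Johnson (1979) *Computers and Intractability*. San Francisco: Freeman.

[8] A.M.H. Gerards (1985) Testing the odd bicycle wheel inequalities for the bipartite subgraph polytope. *Math. Oper. Res.*, 10, 359–360.

[9] D. Grigoriev (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 613–622.

[10] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[11] K. Kaparis & A.N. Letchford (2018) A note on the 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 46, 443–447.

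[12] K. Kaparis, A.N. Letchford & I. Mourtos (2022) Generalised 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 50, 122–128.

[13] A.N. Letchford (2001) On disjunctive cuts for combinatorial optimization. *J. Combin. Optim.*, 5, 299–315.

[14] A.N. Letchford & M.M. Sørensen (2014) A new separation algorithm for the Boolean quadric and cut polytopes. *Discr. Optim.*, 14, 61–71.

[15] S. Poljak & D. Turzik (1992) Max-cut in circulant graphs. *Discr. Math.*, 108, 379–392.

[16] R. Tamassia & I.G. Tollis (1989) Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.*, 36, 1230–1234.
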